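\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jx}{\langle\xi\rangle}

\title{Weak Collocation Regression without discretization error: the optimal rate and the sharp constant for aggregate data}
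\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak Collocation Regression (WCR) learns the drift and diffusion of a stochastic differential equation from unlabeled snapshots. For $N$ samples per snapshot and time gap $\Delta t=T/L$, Lu, Zeng, Jiang, Zhu and Hu bounded its error by $C(1/(\sqrt N\Delta t)+\Delta t^\alpha)$. Later bounds for weak-form regressions improve the first term but keep the second. We show that the second term can be removed. We move every sample forward for a random time shorter than $\Delta t$ with the current model, and repeat a space-time regression. For smooth models with one-sided Lipschitz drift and Lipschitz noise, logarithmically many repetitions give the error $C/\sqrt{NL}$ for independent snapshots, and $C/\sqrt N$ under any dependence between snapshots. This holds for every $N\ge1$ and every $\Delta t$ below a fixed threshold. For elliptic diffusions we prove that the rate $1/\sqrt{NL}$ is optimal, and we determine the exact local minimax constant as $L\to\infty$, with the initial law unknown and nonparametric. The constant is given by a variational formula over test functions, and a weighted regression approaches it as Gaussian kernels are added. The rank condition of the regression holds almost surely whenever the coefficients are identifiable.
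\end{abstract}

\section{Introduction}

Many experiments record how a population evolves without following its members. Single-cell sequencing, for example, destroys each cell that it measures. The outcome is \emph{aggregate data}: a sample from the distribution of the state at each of several times, with no pairing across times. If the state solves a stochastic differential equation (SDE), these distributions solve the Fokker--Planck equation. The weak form of that equation involves only expectations, and it is linear in the drift and the diffusion.

Ma \textit{et al.} \cite{ma} used the weak form to train a generative model on aggregate data, and Messenger and Bortz \cite{mb1} used it to learn mean-field equations by regression. Lu \textit{et al.} \cite{wcr} introduced Weak Collocation Regression (WCR), which combines randomly placed Gaussian test functions, a dictionary, and a linear multistep method of order $\alpha$. For $N$ samples per snapshot and time gap $\Delta t$, their main theorem bounds the error of the dictionary coefficients by
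\begin{equation}\label{eq.old}
\E\|\hat\zeta-\zeta^\star\|_\infty\le C\Big(\frac1{\sqrt N\,\Delta t}+\Delta t^\alpha\Big).
\end{equation}
It assumes that the regression matrix has full column rank, which the authors note is hard to guarantee.

Sharper bounds have since been obtained for related estimators. For a gradient drift with known noise and $N$ independent paths, Nakano \cite[Theorem 11]{nakano} proved a bound of order $\sqrt{\log N/N}+\Delta t^\alpha$ that uses only the empirical marginals. Here $\alpha$ is the order of a quadrature rule. For independent snapshots, Nguyen and Malysheva \cite{nguyen} obtained a sampling term of order $N^{-1/2}$ plus a quadrature residual. Wei and Lu \cite{weilu} treated unlabeled interacting particles, with a bias of order $\Delta t$ or $\Delta t^2$. Mare\v{c}ek \textit{et al.} \cite{marecek} work at a fixed mesh, but their target is a discrete-time drift, and a term of order $\Delta t$ returns for the continuous-time one. None of these bounds on the continuous-time coefficients tends to zero as $N\to\infty$ on a fixed grid. Moreover, with $L=T/\Delta t$, a bound $N^{-1/2}+\Delta t^\alpha$ is at best of order $(NL)^{-\alpha/(2\alpha+1)}$ in the total sample size, and \eqref{eq.old} is at best of order $(NL)^{-\alpha/(2\alpha+3)}$.

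In this work we modify WCR so that its error is optimal. Both the drift and the diffusion are unknown. The drift need not be a gradient, and the diffusion may depend on the state. There are three results.
\begin{enumerate}
\item No discretization error. For independent snapshots, Theorem \ref{thm.upper} replaces \eqref{eq.old} by
\[
\E\|\hat\zeta-\zeta^\star\|_\infty\le \frac{C}{\sqrt{NL}}\qquad\text{for all }N\ge1\text{ and }\Delta t\le h_0,
\]
where $h_0$ does not depend on $N$. This covers a fixed grid with $N\to\infty$, and also one sample per snapshot with $L\to\infty$. For dependent snapshots the bound is $C/\sqrt N$.
\item Optimal rate and sharp constant. For elliptic diffusions, Theorem \ref{thm.lower} gives a matching lower bound for all $N$ and $L$. It also identifies the exact local minimax constant as $L\to\infty$, and shows that a weighted regression approaches it. In this sense the weak form loses none of the information in aggregate data.
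\item A guaranteed rank condition. If the $n$ coefficients are identifiable, then $n$ random space-time Gaussian kernels give full rank almost surely (Lemma \ref{lem.kernel}).
\end{enumerate}

Several ingredients are borrowed. Test functions that vanish at the ends of the time interval, and the resulting accuracy of the trapezoidal rule, come from weak SINDy \cite{mb2,mb1}. Simulating the current model between snapshots appears in \cite{ma}, and correcting a bias by simulation is the idea of indirect inference and of the iterated bootstrap \cite{gmr,kuk}. Our weighting is that of the generalized method of moments \cite{hansen}; covariance weighting was used for weak forms of ordinary differential equations in \cite{wendy}. Moment conditions built from a generator go back to \cite{hs}, and reaching an efficiency bound with many moment conditions goes back to \cite{chamberlain}. To our knowledge, the bound without a discretization term and the exact minimax constant are new for this problem.

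\section{Methodology}

Fix $T>0$, and let $\Delta t=T/L$ and $t_l=l\Delta t$. The data are the snapshots $\{x_l^i\}_{i=1}^N\subset\R^d$ for $l=0,\dots,L$. A dictionary consists of $n$ operators
\[
\cL_jf=\mu_j\cdot\nabla f+D_j:\nabla^2f,\qquad j=1,\dots,n,
\]
with symmetric matrices $D_j(x)$. For $\zeta\in\R^n$ put $\cL_\zeta=\sum_j\zeta_j\cL_j$, and define $\mu_\zeta$ and $D_\zeta$ in the same way. The model is
\begin{equation}\label{eq.sde}
dX_t=\mu_\zeta(X_t)\,dt+\sigma_\zeta(X_t)\,dW_t,\qquad \tfrac12\sigma_\zeta\sigma_\zeta^\top=D_\zeta,\qquad X_0\sim\nu.
\end{equation}
Both the true coefficient $\zeta^\star$ and the initial law $\nu$ are unknown. We write $p_t$ for the true law of $X_t$, $\ip f{p_t}$ for the integral of $f$ against it, and $P_t^\zeta$ for the semigroup of \eqref{eq.sde}. The norm $|\cdot|$ is Euclidean, so it dominates the maximum norm in \eqref{eq.old}. For a random variable $Z$, $\|Z\|_r=(\E|Z|^r)^{1/r}$.

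Let $\cP$ be the class of smooth functions whose derivatives of every order, including order zero, grow at most polynomially. A family is \emph{bounded in $\cP$} if each derivative has one polynomial bound that holds for the whole family.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item The entries of $\mu_j$ and $D_j$ belong to $\cP$, and $\zeta^\star$ lies in a known compact convex set $\Theta\subset\R^n$.
\item The family $\{\sigma_\zeta\}_{\zeta\in\Theta}$ is bounded in $\cP$. There is a constant $K$ such that $y^\top\nabla\mu_\zeta(x)y\le K|y|^2$ and $|\nabla\sigma_\zeta(x)|\le K$ for all $x,y\in\R^d$ and $\zeta\in\Theta$.
\item The law $\nu$ has finite moments of all orders.
\item For each $l$, the samples $x_l^1,\dots,x_l^N$ are independent with law $p_{t_l}$.
\end{enumerate}
\end{assumption}

The drift may grow superlinearly, the diffusion may be degenerate, and $\nu$ need not have a density. We set
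\[
\eps=\begin{cases}(NL)^{-1/2}&\text{if the snapshots are independent},\\ N^{-1/2}&\text{otherwise}.\end{cases}
\]
We call the coefficients \emph{identifiable} if
\begin{equation}\label{eq.id}
\ip{\cL_vf}{p_t}=0\ \text{ for all }t\in(0,T),\ f\in C_c^\infty(\R^d)\quad\Longrightarrow\quad v=0.
\end{equation}
The rank assumption of \cite{wcr} implies \eqref{eq.id}, because a vector $v$ that violates \eqref{eq.id} is annihilated by every row of the matrix used there. Condition \eqref{eq.id} is also necessary when $\zeta^\star$ is interior to $\Theta$. Indeed, for such a $v$ and small $\theta$, the coefficients $\zeta^\star$ and $\zeta^\star+\theta v$ give the same laws $p_t$, by Duhamel's formula \eqref{eq.duhamel} below.

\subsection{Write the weak form in space and time}

Let $\cS_T$ be the space of Schwartz functions on $\R^{1+d}$ that vanish for $t\notin(0,T)$. It is closed under products, under $\partial_t$, and under each $\cL_j$. Define
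\[
Q[F]=\frac1T\int_0^T\ip{F(t,\cdot)}{p_t}\,dt,\qquad \cG_\zeta=\partial_t+\cL_\zeta,\qquad \cG=\cG_{\zeta^\star}.
\]
It\^o's formula gives the weak form
\begin{equation}\label{eq.weak}
Q[\cG u]=0\qquad\text{for all }u\in\cS_T.
\end{equation}

Fix $\gamma>0$ and a smooth function $\omega$ on $\R$ that is positive on $(0,T)$ and zero elsewhere. Draw centers $z_1,z_2,\dots$ independently from any probability density on $\R^{1+d}$, and independently of the data. The test functions are
\[
u_m(t,x)=\omega(t)\,\phi_{z_m}(t,x),\qquad \phi_z(t,x)=\exp\Big(-\frac{|(t,x)-z|^2}{2\gamma^2}\Big).
\]
Write $\bu=(u_1,\dots,u_M)^\top$. Then \eqref{eq.weak} gives $\bA\zeta^\star=\bb$, where
\begin{equation}\label{eq.Ab}
\bA_{mj}=Q[\cL_ju_m],\qquad \bb_m=-Q[\partial_tu_m].
\end{equation}

\begin{lemma}\label{lem.kernel}
Under Assumption \ref{ass}, the span of $u_1,u_2,\dots$ is almost surely dense in $\cS_T$. If \eqref{eq.id} holds, then almost surely $\bA$ has rank $n$ for every $M\ge n$.
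\end{lemma}

From now on the centers are fixed. Expectations are taken over the data and the simulations described below.

\subsection{Fill the gaps between the snapshots}

The first approximation of $Q$ is the empirical measure of the data,
\[
Q_0[F]=\frac1{NL}\sum_{l=0}^{L-1}\sum_{i=1}^NF(t_l,x_l^i).
\]
Given an approximation $Q_k$, define $\bA_k$ and $\bb_k$ by \eqref{eq.Ab} with $Q_k$ in place of $Q$, and solve
\begin{equation}\label{eq.reg}
\zeta^{(k)}=\argmin_{\zeta\in\Theta}|\bA_k\zeta-\bb_k|.
\end{equation}
Ties are always broken by least norm.

The measure $Q_0$ is biased, because it only sees the times $t_l$. To correct it, we draw for each sample a uniform time $\tau_l^i\in[0,\Delta t]$. We then run \eqref{eq.sde} with coefficient $\zeta^{(k)}$, starting from $x_l^i$, for the time $\tau_l^i$, and call the endpoint $y_l^i$. The times and Brownian motions are drawn independently for every $i$, $l$ and $k$. Put
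\begin{equation}\label{eq.fill}
Q_{k+1}[F]=\frac1{NL}\sum_{l=0}^{L-1}\sum_{i=1}^NF(t_l+\tau_l^i,\,y_l^i).
\end{equation}
With the true coefficient in the simulation, \eqref{eq.fill} would be exactly unbiased. A wrong coefficient acts for a time at most $\Delta t$, so its error is multiplied by $O(\Delta t)$ at each pass.

\subsection{Weight the regression model}

To obtain the best constant we weight the last regression. Let $k=\lceil\log_2(1/\eps)\rceil$ and
\begin{equation}\label{eq.weighted}
\hat\Omega=Q_{k+1}\big[(\cG_{\zeta^{(k)}}\bu)(\cG_{\zeta^{(k)}}\bu)^\top\big]+\tfrac1M I,\qquad
\tilde\zeta_M=\argmin_{\zeta\in\Theta}\big|\hat\Omega^{-1/2}(\bA_{k+1}\zeta-\bb_{k+1})\big|.
\end{equation}
The corresponding population matrices are
\[
\Omega=Q\big[(\cG\bu)(\cG\bu)^\top\big]+\tfrac1MI,\qquad \cI_M=\bA^\top\Omega^{-1}\bA.
\]
The error bounds are collected in the following theorem.

\begin{theorem}\label{thm.upper}
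Let Assumption \ref{ass} hold, and suppose that $|\bA v|\ge\kappa|v|$ for all $v\in\R^n$, with $\kappa>0$. For every $r\ge2$ and every integer $\alpha\ge1$ there are $C,h_0>0$ such that the following holds for all $N,L\ge1$.
\begin{enumerate}
\item[(a)] The first regression satisfies $\|\zeta^{(0)}-\zeta^\star\|_r\le C(\eps+\Delta t^\alpha)$.
\item[(b)] If $\Delta t\le h_0$, then $\|\zeta^{(k)}-\zeta^\star\|_r\le C\big(\eps+(\Delta t/2h_0)^k\Delta t^\alpha\big)$ for all $k\ge0$. In particular,
\[
\|\zeta^{(k)}-\zeta^\star\|_r\le C\eps\qquad\text{for all }k\ge\log_2(1/\eps).
\]
\item[(c)] If $\Delta t\le h_0$, the snapshots are independent, and $\zeta^\star$ is interior to $\Theta$, then for every unit vector $\bc\in\R^n$,
\[
NL\;\E\big(\bc^\top(\tilde\zeta_M-\zeta^\star)\big)^2\le\bc^\top\cI_M^{-1}\bc+C(\Delta t+\eps).
\]
\end{enumerate}
The constants depend on $(\zeta^\star,\nu)$ only through $\kappa$, an upper bound on one moment of $\nu$, and, in (c), a lower bound on $\operatorname{dist}(\zeta^\star,\partial\Theta)$. The order of that moment is $r\ell_0$ in (b) and $4\ell_0$ in (c), where $\ell_0\ge1$ depends only on the model.
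\end{theorem}

To state the optimality result, define for $v,\bc\in\R^n$
\begin{equation}\label{eq.info}
\cI(v)=\sup_{u\in\cS_T}\Big\{2Q[\cL_vu]-Q[(\cG u)^2]\Big\},\qquad
\cV(\bc)=\sup_{v\in\R^n}\big\{2\bc^\top v-\cI(v)\big\}.
\end{equation}
The function $\cI$ is a quadratic form with values in $[0,\infty]$, and \eqref{eq.id} makes it positive definite. When it is finite, $\cV(\bc)=\bc^\top\cI^{-1}\bc$.

Fix $q\ge4\ell_0$ and let $W_q$ be the Wasserstein distance of order $q$. Let $\cN_\delta$ be the set of pairs $(\zeta,\nu')$ such that $\zeta\in\Theta$, $\nu'$ has all moments, and $|\zeta-\zeta^\star|+W_q(\nu',\nu)\le\delta$. For a unit vector $\bc$ and any estimator $\hat\zeta$, possibly randomized, put
\[
R_\delta(\hat\zeta)=\sup_{(\zeta,\nu')\in\cN_\delta}NL\;\E_{\zeta,\nu'}\big(\bc^\top(\hat\zeta-\zeta)\big)^2.
\]

\begin{theorem}\label{thm.lower}
Let Assumption \ref{ass} and \eqref{eq.id} hold, with independent snapshots. Suppose that $\zeta^\star$ is interior to $\Theta$ and that $D_{\zeta^\star}(x)\succeq c_0I$ for all $x$, with $c_0>0$. Fix a unit vector $\bc$. In the limits below, $N=N_L\ge1$ is an arbitrary sequence.
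\begin{enumerate}
\item[(a)] For every $\delta>0$ there is $c_\delta>0$ such that, for all $N,L\ge1$,
\[
\inf_{\hat\zeta}\sup_{(\zeta,\nu')\in\cN_\delta}\E_{\zeta,\nu'}\big|\bc^\top(\hat\zeta-\zeta)\big|\ge\frac{c_\delta}{\sqrt{NL}}.
\]
\item[(b)] For every $\delta>0$, $\ \liminf_{L\to\infty}\inf_{\hat\zeta}R_\delta(\hat\zeta)\ge\cV(\bc)$.
\item[(c)] For almost every sequence of centers,
\[
\lim_{M\to\infty}\ \lim_{\delta\to0}\ \limsup_{L\to\infty}R_\delta(\tilde\zeta_M)=\cV(\bc).
\]
\end{enumerate}
Hence $\cV(\bc)$ is the exact local asymptotic minimax risk.
\end{theorem}

Lemma \ref{lem.kernel} and Theorem \ref{thm.upper} are proved in Appendix \ref{app.error}, and Theorem \ref{thm.lower} in Appendix \ref{app.lower}. The main difficulty in the lower bound is the unknown initial law. We must show that a perturbation of it can hide all the information that the test functions miss. Algorithm \ref{alg} summarizes the method, and Appendix \ref{app.cost} gives its cost.

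\begin{algorithm}[ht]
\caption{WCR with filled gaps.}\label{alg}
\KwIn{Snapshots, dictionary, set $\Theta$, number of kernels $M\ge n$.}
Draw the centers $z_1,\dots,z_M$ and compute $\zeta^{(0)}$ by \eqref{eq.reg}\;
\For{$k=0,\dots,\lceil\log_2(1/\eps)\rceil-1$}{
Move each original sample forward for a uniform time in $[0,\Delta t]$ with coefficient $\zeta^{(k)}$\;
Form $Q_{k+1}$ by \eqref{eq.fill} and compute $\zeta^{(k+1)}$ by \eqref{eq.reg}\;}
Move the samples once more and solve the weighted regression \eqref{eq.weighted}\;
\end{algorithm}

\begin{remark}
Assumption \ref{ass}(2), the moment condition and the set $\Theta$ are not among the hypotheses of \cite{wcr}. The first two serve to control the simulations. The proof of Theorem \ref{thm.upper}(a) uses neither of them, provided the true SDE has a solution. For that part $\Theta$ may be any ball containing $\zeta^\star$.
\end{remark}

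\begin{remark}
Unequal gaps $h_l$ and sample sizes $N_l$ need no new argument. Give $x_l^i$ the weight $h_l/(TN_l)$ and draw $\tau_l^i$ from $[0,h_l]$. For independent snapshots, the recursion \eqref{eq.rec} then holds with $\Delta t=\max_lh_l$ and $\eps^2=\sum_lh_l^2/(T^2N_l)$. Since $\Theta$ is bounded, the error after $k$ passes is at most $C(\eps+2^{-k})$ when $\Delta t\le h_0$.
\end{remark}

\section{Examples}

The examples are analytical. They check the hypotheses, compute the constant in one case, and show that two restrictions in Theorem \ref{thm.upper} are needed.

\subsection{Double-well problem}

The basic test problem of \cite{wcr} is $dX_t=(X_t-X_t^3)dt+dW_t$, fitted with a cubic drift and a constant diffusion. Let $\Theta$ be a box around $\zeta^\star$ on which the cubic coefficient is negative and the diffusion is positive. Then Assumption \ref{ass}(1) and (2) hold.

Condition \eqref{eq.id} holds whenever $p_t$ is not constant in time. By the proof of Lemma \ref{lem.density}, $p_t$ is a positive Schwartz density for $t\in(0,T)$. If $v$ satisfies the hypothesis of \eqref{eq.id}, one integration in $x$ gives $D_v\partial_xp_t=\mu_vp_t$. If $D_v\ne0$, this equation determines $p_t$ independently of $t$, which we excluded. So $D_v=0$, then $\mu_v=0$, and $v=0$. (General identifiability results for gradient drifts are in \cite{guan}.)

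Both theorems therefore apply to every nonstationary initial law with all moments, and five kernels already give the optimal rate. The same argument, applied to each coordinate, covers the $d$-dimensional version of this problem in \cite{wcr} when no coordinate is stationary.

\subsection{Brownian motion with drift}

Let $d=1$, $\cL_\zeta=\zeta_1\partial_x+\zeta_2\partial_x^2$ with $\zeta_2^\star>0$, and let $\nu$ be Gaussian with mean $m_0$ and variance $\Sigma_0>0$. Put $y=x-m_0-\zeta_1^\star t$ and $\Sigma_t=\Sigma_0+2\zeta_2^\star t$, and define
\[
\bar t_j=\int_0^Tt\,\Sigma_t^{-j}dt\Big/\int_0^T\Sigma_t^{-j}dt,\qquad j=1,2.
\]
Perturb $\zeta^\star$ by $\theta v$ and $(m_0,\Sigma_0)$ by $-\theta(v_1\bar t_1,2v_2\bar t_2)$. The derivative of $\log p_t$ at $\theta=0$ is
\[
S=v_1\frac{t-\bar t_1}{\Sigma_t}\,y+v_2\frac{t-\bar t_2}{\Sigma_t^2}\,(y^2-\Sigma_t).
\]
Differentiating \eqref{eq.weak} gives $Q[\cL_vu]=-Q[S\,\cG u]$. Hence $\cI(v)=Q[S^2]-\inf_uQ[(S+\cG u)^2]$.

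The infimum is zero. The operator $\cG$ annihilates $y$ and $y^2-\Sigma_t$, and the two time coefficients in $S$ have integral zero. Thus $-S=\cG(\psi_1y+\psi_2(y^2-\Sigma_t))$ with $\psi_1,\psi_2\in H_0^1(0,T)$. We approximate the $\psi_j$ by smooth compactly supported functions and cut off in $x$. Therefore
\[
\cI(v)=\frac{v_1^2}T\int_0^T\frac{(t-\bar t_1)^2}{\Sigma_t}\,dt+\frac{2v_2^2}T\int_0^T\frac{(t-\bar t_2)^2}{\Sigma_t^2}\,dt.
\]

Suppose instead that all snapshots come from the same $N$ paths. Even for fully observed paths, changing $\zeta_1$ by $\theta$ gives Kullback--Leibler divergence $NT\theta^2/(4\zeta_2^\star)$, by Girsanov's theorem. So the rate $N^{-1/2}$ for dependent snapshots cannot be improved.

\subsection{Rotation observed with a large gap}

Let $d=2$, $\mu_\zeta(x)=\zeta_1x+\zeta_2(-x_2,x_1)$ and $D_\zeta=\zeta_3I$, and let $\nu$ have nonzero mean. Testing with cutoffs of $x_1$, $x_2$ and $|x|^2$ shows that \eqref{eq.id} holds. However, replacing $\zeta_2$ by $\zeta_2+2\pi/\Delta t$ does not change the law of any snapshot. If $\Theta$ contains both coefficients, no estimator is consistent on that grid. So some restriction $\Delta t\le h_0$ is necessary in Theorem \ref{thm.upper}(b).

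\section{Conclusion}

Neither the factor $1/\Delta t$ nor the term $\Delta t^\alpha$ in \eqref{eq.old} is forced by aggregate data. A space-time weak form removes the first, and short simulations from the observed samples remove the second. For elliptic models the resulting rate is optimal, and a weighted last step approaches the optimal constant.

The results have limitations. The dictionary is finite and must contain the true model, and we have not tracked the dependence of $C$ and $h_0$ on the dimension. The sharp constant is obtained as $L\to\infty$, for interior coefficients; on a fixed grid we determine only the rate. We have not tested the method numerically.

\appendix
\section*{Appendix}

\section{Error Analysis}\label{app.error}

We first record the regularity of the semigroup and prove Lemma \ref{lem.kernel}. We then estimate the errors of sampling, of filling the gaps, and of the regression. The letter $C$ denotes constants that do not depend on $N$, $L$ or the pass $k$. Put
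\[
|f|_{j,\ell}=\max_{|\beta|\le j}\sup_x(1+|x|)^{-\ell}|\partial^\beta f(x)|.
\]

\begin{lemma}\label{lem.semigroup}
Let Assumption \ref{ass}(1) and (2) hold. The following statements are uniform in $\zeta\in\Theta$ and $t\in[0,T]$. The solution $X^x$ of \eqref{eq.sde} started at $x$ exists, is unique, and satisfies $\|X_t^x\|_r\le C_r(1+|x|)$. For $f\in\cP$, the function $P_t^\zeta f(x)$ is smooth in $(t,x)$ and $\partial_tP_t^\zeta f=\cL_\zeta P_t^\zeta f$. For all $j,\ell$ there are $C,\ell'$ with
\begin{equation}\label{eq.smooth}
|P_t^\zeta f|_{j,\ell'}\le C|f|_{j,\ell}\qquad\text{for all }f\in\cP.
\end{equation}
For $\zeta,\zeta'\in\Theta$ and $f\in\cP$,
\begin{equation}\label{eq.duhamel}
P_t^{\zeta}f-P_t^{\zeta'}f=\int_0^tP_s^{\zeta}\,\cL_{\zeta-\zeta'}\,P_{t-s}^{\zeta'}f\,ds.
\end{equation}
\end{lemma}

\begin{proof}
This is the classical argument for monotone coefficients; compare \cite{krylov} and \cite[Chapter 1]{cerrai}. We drop the index $\zeta$. The coefficients are locally Lipschitz and $x\cdot\mu(x)+|\sigma(x)|^2\le C(1+|x|^2)$, with $\sigma$ of linear growth. This gives existence, uniqueness and the moment bounds.

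Suppose that $dY=(\mathsf AY+\mathsf a)dt+(\mathsf BY+\mathsf b)dW$, with $y^\top\mathsf Ay\le K|y|^2$ and $|\mathsf B|\le K$. It\^o's formula for $|Y|^r$, Young's inequality and Gronwall's lemma give, for $r\ge2$,
\begin{equation}\label{eq.linear}
\sup_{t\le T}\|Y_t\|_r\le C\Big(|Y_0|+\sup_{t\le T}\big(\|\mathsf a_t\|_r+\|\mathsf b_t\|_r\big)\Big).
\end{equation}
The difference $X^{x+y}-X^x$ solves such an equation without forcing, so it is $O(|y|)$ in every $L^r$.

Let $Y^\beta(x)$ solve the equation obtained by formally applying $\partial_x^\beta$ to \eqref{eq.sde}, with $Y^0(x)=X^x$. For $|\beta|\ge1$ this equation has the above form with $\mathsf A=\nabla\mu(X^x)$ and $\mathsf B=\nabla\sigma(X^x)$. Its forcing is a sum of products of lower-order $Y^{\beta'}$ and derivatives of $\mu,\sigma$ at $X^x$. The increment and the Taylor remainder,
\[
Y^\beta(x+y)-Y^\beta(x)\qquad\text{and}\qquad Y^\beta(x+y)-Y^\beta(x)-\sum_iy_iY^{\beta+e_i}(x),
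\]
solve equations with the same $\mathsf A$ and $\mathsf B$. Each forcing term for the increment contains a lower-order increment. Each forcing term for the remainder contains a lower-order remainder or two increments, and this is also true for $\beta=0$.

By induction on $|\beta|$, H\"older's inequality and \eqref{eq.linear}, the $L^r$ norms of $Y^\beta$, of its increment and of its remainder are at most a polynomial in $|x|$ times $1$, $|y|$ and $|y|^2$ respectively, for $|y|\le1$. So $x\mapsto X_t^x$ is smooth in every $L^r$. The chain rule gives \eqref{eq.smooth} and the continuity of the spatial derivatives in $(t,x)$.

It\^o's formula for $P_tf\in\cP$, together with $P_{t+h}=P_hP_t$, gives the backward equation and hence smoothness in $t$. Finally, \eqref{eq.duhamel} is It\^o's formula for $s\mapsto(P_{t-s}^{\zeta'}f)(X_s)$, where $X$ has coefficient $\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.kernel}]
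Let $U\neq0$ be a tempered distribution on $\R^{1+d}$. The function $z\mapsto U(\phi_z)$ is real analytic. It is not identically zero, since its Fourier transform is that of $U$ times a Gaussian. Its zero set is therefore closed and Lebesgue-null.

Almost surely, the closure of $\{z_m\}$ contains the support of their law, which has positive Lebesgue measure. On this event no $U\ne0$ annihilates all $\phi_{z_m}$. By the Hahn--Banach theorem their span is dense in the Schwartz space. Hence the closed span of the $u_m$ contains $\omega\varphi$ for every Schwartz function $\varphi$. In particular it contains $C_c^\infty((0,T)\times\R^d)$. That space is dense in $\cS_T$, because elements of $\cS_T$ vanish to infinite order at $t=0$ and $t=T$.

For $v\ne0$, the tempered distribution $U_v(\varphi)=Q[\omega\cL_v\varphi]$ is nonzero, by \eqref{eq.id} and the weak continuity of $p_t$. Suppose that the first $m<n$ rows of $\bA$ are linearly independent. Condition on $z_1,\dots,z_m$ and choose $v\ne0$ orthogonal to these rows. The product of the next row with $v$ is $U_v(\phi_{z_{m+1}})$, which is almost surely nonzero. By induction, the first $n$ rows are almost surely independent.
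\end{proof}

\medskip\noindent\textbf{Step 1: Estimate the errors of sampling and quadrature}

Let $F$ be a deterministic function with $|F(t,x)|\le(1+|x|)^\ell$. Then
\begin{equation}\label{eq.sampling}
\|Q_0[F]-\E Q_0[F]\|_r\le C\eps,
\end{equation}
where $C$ depends on the moment of $\nu$ of order $r\ell$. For independent snapshots this is the Marcinkiewicz--Zygmund inequality for $NL$ independent terms. Otherwise, we apply that inequality within each snapshot and then use Minkowski's inequality.

For $F\in\cS_T$, the $j$-th derivative of $t\mapsto\ip{F(t,\cdot)}{p_t}$ is $\ip{\cG^jF(t,\cdot)}{p_t}$. It is bounded by $\sup|\cG^jF|$ and vanishes at $0$ and $T$. The mean $\E Q_0[F]$ is thus the trapezoidal rule for $Q[F]$, and the Euler--Maclaurin formula has no boundary terms. Therefore
\begin{equation}\label{eq.first}
\|Q_0[F]-Q[F]\|_r\le C(\eps+\Delta t^\alpha).
\end{equation}

\medskip\noindent\textbf{Step 2: Estimate the error of filling the gaps}

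For $F\in\cS_T$ define
\[
\cK^\zeta F(t,x)=\frac1{\Delta t}\int_0^{\Delta t}\big(P_s^\zeta F(t+s,\cdot)\big)(x)\,ds.
\]
By the Markov property,
\begin{equation}\label{eq.exact}
\E Q_0[\cK^{\zeta^\star}F]=\frac1T\sum_{l=0}^{L-1}\int_0^{\Delta t}\ip{F(t_l+s,\cdot)}{p_{t_l+s}}\,ds=Q[F].
\end{equation}
Apply \eqref{eq.duhamel}, and \eqref{eq.smooth} with $j=2$ and $\ell=0$. We obtain $\ell_0\ge1$, independent of $F$, such that
\begin{equation}\label{eq.lip}
|\cK^\zeta F-\cK^{\zeta^\star}F|\le C\Delta t\,|\zeta-\zeta^\star|\,V,\qquad V(x)=(1+|x|)^{\ell_0}.
\end{equation}
Write $\be_k=\zeta^{(k)}-\zeta^\star$ and $Q_{k+1}[F]-Q[F]=\mathcal E_1+\mathcal E_2+\mathcal E_3$, where
\begin{equation}\label{eq.three}
\begin{gathered}
\mathcal E_1=Q_{k+1}[F]-Q_0[\cK^{\zeta^{(k)}}F],\qquad
\mathcal E_2=Q_0[\cK^{\zeta^{(k)}}F-\cK^{\zeta^\star}F],\\
\mathcal E_3=Q_0[\cK^{\zeta^\star}F]-Q[F].
\end{gathered}
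\end{equation}
Given the data and the earlier passes, $\mathcal E_1$ is an average of $NL$ independent, centered and bounded variables. So $\|\mathcal E_1\|_r\le C\eps$. By \eqref{eq.exact} and \eqref{eq.sampling}, $\|\mathcal E_3\|_r\le C\eps$.

The error $\be_k$ depends on the data, so we bound $\mathcal E_2$ pathwise. By \eqref{eq.lip},
\[
|\mathcal E_2|\le C\Delta t\,|\be_k|\,Q_0[V]\le C\Delta t\Big(|\be_k|\,\E Q_0[V]+\operatorname{diam}(\Theta)\,\big|Q_0[V]-\E Q_0[V]\big|\Big).
\]
With \eqref{eq.sampling} this gives
\begin{equation}\label{eq.next}
\|\mathcal E_2\|_r\le C\Delta t\,(\|\be_k\|_r+\eps),\qquad \|Q_{k+1}[F]-Q[F]\|_r\le C(\eps+\Delta t\,\|\be_k\|_r).
\end{equation}

\medskip\noindent\textbf{Step 3: Estimate the error of the regression}

Since $\zeta^\star\in\Theta$, minimality in \eqref{eq.reg} gives $|\bA_k\be_k|\le2|\bA_k\zeta^\star-\bb_k|$. Using $\bA\zeta^\star=\bb$, we get
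\begin{equation}\label{eq.stable}
\kappa|\be_k|\le|\bA_k\be_k|+\operatorname{diam}(\Theta)\,|\bA_k-\bA|\le C\big(|\bA_k-\bA|+|\bb_k-\bb|\big).
\end{equation}
This holds for every outcome, even when $\bA_k$ is singular.

\begin{proof}[Proof of Theorem \ref{thm.upper}]
Each entry of $\bA_k-\bA$ and of $\bb_k-\bb$ has the form $Q_k[F]-Q[F]$ with a fixed $F\in\cS_T$. So (a) follows from \eqref{eq.first} and \eqref{eq.stable}. In the same way, \eqref{eq.next} and \eqref{eq.stable} give
\begin{equation}\label{eq.rec}
\|\be_{k+1}\|_r\le C_1(\eps+\Delta t\,\|\be_k\|_r).
\end{equation}
For $\Delta t\le h_0\le1/(2C_1)$, iteration gives $\|\be_k\|_r\le2C_1\eps+(\Delta t/2h_0)^k\|\be_0\|_r$. This proves (b).

For (c), use (b) with $r=4$ and $k=\lceil\log_2(1/\eps)\rceil$. The function $\cG_\zeta\bu$ is bounded and uniformly Lipschitz in $\zeta\in\Theta$. Hence $M^{-1}I\preceq\hat\Omega,\Omega\preceq CI$, and \eqref{eq.next} gives
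\begin{equation}\label{eq.four}
\|\bA_{k+1}-\bA\|_4+\|\bb_{k+1}-\bb\|_4+\|Q_{k+1}[\cG\bu]\|_4+\|\hat\Omega-\Omega\|_4\le C\eps.
\end{equation}
Because the condition number of $\hat\Omega$ is bounded, Step 3 also applies to \eqref{eq.weighted}. Thus $\|\tilde\zeta_M-\zeta^\star\|_4\le C\eps$.

By Markov's inequality, outside an event of probability at most $C\eps^4$, the point $\tilde\zeta_M$ is interior to $\Theta$ and $|\bA_{k+1}-\bA|\le\kappa/2$. The normal equations then give
\[
\tilde\zeta_M-\zeta^\star=-\hat\Gamma\,Q_{k+1}[\cG\bu],\qquad
\hat\Gamma=(\bA_{k+1}^\top\hat\Omega^{-1}\bA_{k+1})^{-1}\bA_{k+1}^\top\hat\Omega^{-1}.
\]
On the same event, $|\hat\Gamma-\Gamma|\le C(|\bA_{k+1}-\bA|+|\hat\Omega-\Omega|)$, where $\Gamma=\cI_M^{-1}\bA^\top\Omega^{-1}$. Put $F=\bc^\top\Gamma\,\cG\bu\in\cS_T$, so that $Q[F]=0$. We use \eqref{eq.four} and H\"older's inequality on the good event, and boundedness on its complement. The result is
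\begin{equation}\label{eq.expand}
\big\|\bc^\top(\tilde\zeta_M-\zeta^\star)+Q_{k+1}[F]\big\|_2\le C\eps^2.
\end{equation}

Now decompose $Q_{k+1}[F]$ by \eqref{eq.three}. By \eqref{eq.next}, $\|\mathcal E_2\|_2\le C\Delta t\,\eps$. The term $\mathcal E_1$ is conditionally centered, so it is orthogonal to $\mathcal E_3$. It\^o's formula gives $|\cK^\zeta F-F|+|\cK^\zeta(F^2)-F^2|\le C\Delta t$ for all $\zeta\in\Theta$. Hence
\[
\E\mathcal E_1^2=\eps^2\,\E Q_0\big[\cK^{\zeta^{(k)}}(F^2)-(\cK^{\zeta^{(k)}}F)^2\big]\le C\Delta t\,\eps^2.
\]
By independence, Jensen's inequality and \eqref{eq.exact},
\[
\E\mathcal E_3^2\le\eps^2\,\E Q_0[(\cK^{\zeta^\star}F)^2]\le\eps^2Q[F^2]\le\eps^2\,\bc^\top\Gamma\Omega\Gamma^\top\bc=\eps^2\,\bc^\top\cI_M^{-1}\bc.
\]
These three estimates and \eqref{eq.expand} prove (c).
\end{proof}

\section{Optimality analysis}\label{app.lower}

We assume the hypotheses of Theorem \ref{thm.lower} and write $P_t=P_t^{\zeta^\star}$. For $\zeta$ near $\zeta^\star$ we have $2\zeta-\zeta^\star\in\Theta$. Therefore
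\[
D_\zeta=\tfrac12(D_{\zeta^\star}+D_{2\zeta-\zeta^\star})\succeq\tfrac12c_0I .
\]

The lower bounds come from families with one real parameter $\theta$. Fix $v\in\R^n$, a time $a\in(0,T/3)$, and a bounded measurable function $g$ with $\ip g{p_a}=0$. For small $|\theta|$, start \eqref{eq.sde} at time $a$ from the law $(1+\theta g)p_a$, with coefficient $\zeta^\star+\theta v$. Let $\varrho_t^\theta$ be the law of the solution at time $t\in[a,T]$. Then $\varrho_t^0=p_t$, and each moment of $\varrho^\theta_t$ is bounded uniformly in $\theta$ and $t$. Put $J=[2a,T-a]$.

\medskip\noindent\textbf{Step 1: Expand the density in the parameter}

Girsanov's theorem does not apply, because the diffusion changes with $\theta$. We use the weak form with oscillating test functions instead.

\begin{lemma}\label{lem.density}
There are $\theta_0\in(0,1]$, a function $H(x)=C(1+|x|)^{-d-1}$ and a continuous function $\tilde S$ on $J\times\R^d$ with the following property. For $|\theta|\le\theta_0$, the laws $\varrho^\theta_t$ have densities that are continuous on $J\times\R^d$, and on that set
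\begin{equation}\label{eq.density}
0<p\le H,\qquad \tilde S^2p\le H,\qquad |\varrho^\theta-(1+\theta\tilde S)p|\le\theta^2H.
\end{equation}
In particular, $\ip{\tilde S_t}{p_t}=0$ and $|\sqrt{\varrho^\theta}-\sqrt p|\le2|\theta|\sqrt H$.
\end{lemma}

\begin{proof}
Choose $\theta_0\le1$ so that, for $|\theta|\le\theta_0$, we have $|\theta g|\le1$, $\zeta:=\zeta^\star+\theta v\in\Theta$ and $D_\zeta\succeq\frac12c_0I$. Fix $\chi\in C_c^\infty(a,T)$ equal to $1$ on $J$, and a multi-index $\beta$. For $\xi=(\xi_0,\xi')\in\R^{1+d}$ put $E_\xi=e^{i(\xi_0t+\xi'\cdot x)}$, $\jx=1+|\xi|$, and
\[
\Phi(\theta,\xi)=\int\chi(t)\,\ip{x^\beta E_\xi}{\varrho_t^\theta}\,dt.
\]

\emph{Decay in $\xi$.} Suppose that $R=(|\xi_0|+|\xi'|^2)^{1/2}\ge1$, and let $m_\xi(x)=i\xi_0-\xi'^\top D_\zeta(x)\xi'$. Ellipticity gives $|m_\xi|\ge cR^2$. So the functions $R^2/m_\xi$ are bounded in $\cP$, uniformly in $\xi$ and $\theta$. Let $B(t,x)\in\cP$ vanish for $t\notin\operatorname{supp}\chi$. Direct computation gives $\cG_\zeta(E_\xi B/m_\xi)=E_\xi(B-R^{-1}B_1)$, where
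\[
B_1=-R\Big(\cG_\zeta\frac B{m_\xi}+i\xi'\cdot\Big(\mu_\zeta\frac B{m_\xi}+2D_\zeta\nabla\frac B{m_\xi}\Big)\Big).
\]
The weak form for $\varrho^\theta$ therefore gives
\[
\int\ip{BE_\xi}{\varrho^\theta_t}\,dt=R^{-1}\int\ip{B_1E_\xi}{\varrho^\theta_t}\,dt.
\]
If $B$ ranges over a bounded family in $\cP$, then so does $B_1$, uniformly in $\xi$ and $\theta$. We start from $B=\chi x^\beta$ and iterate. Since $|\xi|\le2R^2$, we obtain
\begin{equation}\label{eq.decay}
|\Phi(\theta,\xi)|\le C_j\jx^{-j}\qquad\text{for all }j\ge0,\ |\theta|\le\theta_0.
\end{equation}
For $R<1$ this bound follows from the moment bounds alone.

\emph{Expansion in $\theta$.} Let $f=x^\beta e^{i\xi'\cdot x}$, so that $|f|_{6,|\beta|}\le C\jx^6$. Iterate three times the identity $P_t^\zeta f=P_tf+\theta\int_0^tP_s^\zeta\cL_vP_{t-s}f\,ds$, and bound each term by \eqref{eq.smooth}. Integration against $(1+\theta g)p_a$ and in time gives
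\begin{equation}\label{eq.taylor}
|\Phi(\theta,\xi)-\Phi_0(\xi)-\theta\Phi_1(\xi)-\theta^2\Phi_2(\xi)|\le C\jx^6|\theta|^3
\end{equation}
for some functions $\Phi_0,\Phi_1,\Phi_2$. Evaluate \eqref{eq.taylor} at $\theta=0$ and $\theta=\pm\theta_0\jx^{-j}$, and use \eqref{eq.decay} with exponent $3j$. This gives $|\Phi_1|+|\Phi_2|\le C_j\jx^{6-j}$. So $\Phi_0$, $\Phi_1$ and $\Phi_2$ decay faster than any power of $\jx$. It follows that
\[
|\Phi(\theta,\xi)-\Phi_0(\xi)-\theta\Phi_1(\xi)|\le C\theta^2\jx^{-d-2}.
\]
Indeed, for $|\theta|\le\jx^{-d-8}$ this follows from \eqref{eq.taylor}. For larger $|\theta|$, each of the three terms on the left is at most $C\jx^{-3d-18}\le C\theta^2\jx^{-d-2}$.

\emph{Return to the density.} By \eqref{eq.decay} for all $\beta$, the measure $\chi(t)\varrho_t^\theta(dx)\,dt$ has a Schwartz density. Since $\varrho^\theta_t$ is weakly continuous in $t$, this provides a density of $\varrho_t^\theta$ for every $t$ with $\chi(t)\ne0$. Now apply Fourier inversion for all $|\beta|\le d+1$. We get a continuous function $\dot\varrho=\partial_\theta\varrho^\theta|_{\theta=0}$ and $H_0=C(1+|x|)^{-d-1}$ such that, on $J\times\R^d$,
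\[
p+|\dot\varrho|\le H_0,\qquad|\varrho^\theta-p-\theta\dot\varrho|\le\theta^2H_0.
\]
Since $\varrho^\theta\ge0$, we have $p+\theta\dot\varrho+\theta^2H_0\ge0$ for $|\theta|\le\theta_0$. As in Glaeser's inequality, the choice $\theta=-\theta_0\dot\varrho/(2H_0)$ at each point gives $\dot\varrho^2\le4pH_0/\theta_0$.

The density $p$ is a nonnegative classical solution of the Fokker--Planck equation for $t$ in a neighborhood of $J$. If it vanished at a point, the strong maximum principle would force it to vanish identically at slightly earlier times. Hence $p>0$. So \eqref{eq.density} holds with $\tilde S=\dot\varrho/p$ and $H=4H_0/\theta_0$.

Integrating the last bound in \eqref{eq.density} in $x$ and letting $\theta\to0$ gives $\ip{\tilde S_t}{p_t}=0$. Finally, both $\sqrt{\varrho^\theta}$ and $\sqrt p$ are within $|\theta|\sqrt H$ of $((1+\theta\tilde S)_+\,p)^{1/2}$.
\end{proof}

\medskip\noindent\textbf{Step 2: Choose the least favorable initial law}

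The function $\tilde S$ is the score of the family, and it depends on $g$. The next lemma chooses $g$ so that the Fisher information is essentially no larger than the quantity $\cI(v)$ that the weak form sees.

\begin{lemma}\label{lem.least}
Suppose that $\cI(v)<\infty$. For almost every $a\in(0,T/3)$ and every $\eta>0$, the function $g$ can be chosen so that
\[
\frac1T\int_J\ip{\tilde S_t^2}{p_t}\,dt\le\big(\sqrt{\cI(v)}+\eta\big)^2.
\]
\end{lemma}

\begin{proof}
Scaling $u$ in \eqref{eq.info} gives $|Q[\cL_vu]|\le\sqrt{\cI(v)}\,\|\cG u\|_{L^2(Q)}$. By the Riesz representation theorem there is $S$ in the $L^2(Q)$-closure of $\cG\cS_T$ such that $Q[S^2]\le\cI(v)$ and
\begin{equation}\label{eq.riesz}
Q[S\,\cG u+\cL_vu]=0\qquad\text{for all }u\in\cS_T.
\end{equation}
By spatial cutoffs and dominated convergence, \eqref{eq.riesz} extends to all $u\in\cP$ whose time support is compact in $(0,T)$. Taking $u$ independent of $x$ shows that $\ip{S_t}{p_t}$ is almost everywhere constant. The constant is zero, because \eqref{eq.weak} implies $Q[S]=0$.

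Choose a countable set $\mathcal F$ of finite sums of products $\psi(t)f(x)$, with $\psi\in C_c^\infty(0,T)$ and $f\in C_c^\infty(\R^d)$. We require that, for every interval $J'\subset(0,T)$, the members supported in $J'\times\R^d$ be dense in $L^2(J'\times\R^d,Q)$. It suffices to arrange this for intervals with rational endpoints. For $F\in\mathcal F$ put
\[
w_t=\int_t^TP_{s-t}F(s,\cdot)\,ds.
\]
By Lemma \ref{lem.semigroup}, $w$ is smooth with derivatives of polynomial growth. It satisfies $\cG w=-F$ and vanishes near $t=T$.

Apply \eqref{eq.riesz} to $u=\psi(t)w$, for arbitrary $\psi\in C_c^\infty(0,T)$. It shows that the distributional derivative of $t\mapsto\ip{S_tw_t}{p_t}$ is $\ip{\cL_vw_t-S_tF_t}{p_t}$. So for almost every $a$, and simultaneously for all $F\in\mathcal F$,
\begin{equation}\label{eq.S}
\int_a^T\ip{S_tF_t}{p_t}\,dt=\ip{S_aw_a}{p_a}+\int_a^T\ip{\cL_vw_t}{p_t}\,dt.
\end{equation}
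Fix such an $a$ for which also $S_a\in L^2(p_a)$ and $\ip{S_a}{p_a}=0$. Choose a bounded $g$ with $\ip g{p_a}=0$ and $\|g-S_a\|_{L^2(p_a)}\le\eta$.

Let $F\in\mathcal F$ be supported in $J\times\R^d$. It\^o's formula for $w$ along the perturbed process gives
\[
\int_J\ip{F_t}{\varrho_t^\theta}\,dt=\ip{(1+\theta g)w_a}{p_a}+\theta\int_a^T\ip{\cL_vw_t}{\varrho_t^\theta}\,dt.
\]
The last integral is continuous in $\theta$, by \eqref{eq.duhamel}. We differentiate at $\theta=0$, using \eqref{eq.density} on the left:
\begin{equation}\label{eq.Stilde}
\int_J\ip{\tilde S_tF_t}{p_t}\,dt=\ip{gw_a}{p_a}+\int_a^T\ip{\cL_vw_t}{p_t}\,dt.
\end{equation}
By Jensen's inequality, $P_{s-a}$ is a contraction from $L^2(p_s)$ to $L^2(p_a)$. Hence $\|w_a\|_{L^2(p_a)}\le T\|F\|_{L^2(Q)}$. Subtracting \eqref{eq.S} from \eqref{eq.Stilde} now gives
\[
|Q[(\tilde S-S)F]|=\tfrac1T|\ip{(g-S_a)w_a}{p_a}|\le\eta\,\|F\|_{L^2(Q)}.
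\]
By density, $\|\tilde S-S\|_{L^2(J\times\R^d,Q)}\le\eta$. The lemma follows from $Q[S^2]\le\cI(v)$.
\end{proof}

\medskip\noindent\textbf{Step 3: Place the family in the neighborhood}

Lemmas \ref{lem.density} and \ref{lem.least} concern times in $J$, whereas the snapshots cover $[0,T]$. We therefore shift and rescale time, which is possible because the model is autonomous and linear in $\zeta$. Let $\lambda=1-3a/T$ and consider the pair
\begin{equation}\label{eq.pair}
(\zeta_\theta,\nu_\theta)=\big(\lambda(\zeta^\star+\theta v),\ \varrho^\theta_{2a}\big).
\end{equation}
Multiplying a generator by $\lambda$ rescales time by $\lambda$. So under \eqref{eq.pair} the $l$-th snapshot has law $\varrho^\theta_{s_l}$, where $s_l=2a+\lambda t_l$. The points $s_0,\dots,s_L$ form a uniform grid of $J$.

Couple each process with its own starting point, and couple $\varrho_a^\theta$ with $p_a$ maximally. The moment bounds give
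\[
W_q(\nu_\theta,\nu)\le W_q(\varrho^\theta_{2a},\varrho^\theta_a)+W_q(\varrho_a^\theta,p_a)+W_q(p_a,\nu)\le C\sqrt a+C\big(|\theta|\sup|g|\big)^{1/q},
\]
with $C$ independent of $a$ and $g$. Thus, given $\delta>0$, the following holds for all sufficiently small $a$ and every $g$: the pair \eqref{eq.pair} lies in $\cN_\delta$ once $|\theta|$ is small enough.

We use two standard facts about the squared Hellinger distance $\int(\sqrt f-\sqrt{f'})^2$. It is subadditive over independent observations, and its square root bounds the total variation distance. We also use the van Trees inequality \cite{gill} in the following form. Let positive densities be continuously differentiable in $\theta$ on a compact interval, with bounded scores and Fisher information $I(\theta)$. Let the prior have a $C^1$ density that vanishes at the endpoints, with Fisher information $I_0$. Then every estimator of an affine function of $\theta$ with slope $b$ has quadratic Bayes risk at least $b^2/(\E I(\theta)+I_0)$.

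\begin{proof}[Proof of Theorem \ref{thm.lower}]
Recall that $\eps=(NL)^{-1/2}$.

(a) Take $v=\bc$, $g=0$ and a small $a$. Compare the pairs \eqref{eq.pair} for $\theta=0$ and $\theta=\theta_1\eps$. By Lemma \ref{lem.density}, the squared Hellinger distance between the two laws of the data is at most
\[
4N(L+1)\theta_1^2\eps^2\int H\le8\theta_1^2\int H.
\]
Choose $\theta_1\in(0,\theta_0]$, independently of $N$ and $L$, so that this is at most $1/4$ and both pairs lie in $\cN_\delta$. The total variation distance is then at most $1/2$, while the two values of $\bc^\top\zeta_\theta$ differ by $\lambda\theta_1\eps$. So the two expected absolute errors of any estimator sum to at least $\lambda\theta_1\eps/2$. This proves (a).

(b) Fix $v\ne0$ with $\cI(v)<\infty$, and fix $\eta>0$ and $\Lambda>0$. Choose a small $a$ and a function $g$ by Lemma \ref{lem.least}. Give $\theta$ the prior density $(\Lambda\eps)^{-1}\cos^2(\pi\theta/(2\Lambda\eps))$ on $[-\Lambda\eps,\Lambda\eps]$. Its Fisher information is $\pi^2/(\Lambda\eps)^2$. For large $L$, all pairs \eqref{eq.pair} in the support of the prior lie in $\cN_\delta$. So $R_\delta(\hat\zeta)$ is at least $NL$ times the Bayes risk for $\bc^\top\zeta_\theta$.

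We may project $\bc^\top\hat\zeta$ onto the range of $\bc^\top\zeta_\theta$ over that support, since this cannot increase the loss. The loss multiplied by $NL$ is then at most $4\Lambda^2|v|^2$.

Next we replace the family by a linear one. Let $\bar S_t$ be $\tilde S_t\mathbf 1\{|\tilde S_t|\le\eps^{-1/2}\}$ minus its mean under $p_t$. Since $\tilde S_t$ is centered, that mean has absolute value at most $\eps^{1/2}\int H$. For $|\theta|\le\Lambda\eps$ we have $|\theta\bar S|\le2\Lambda\eps^{1/2}$. So for large $L$, $\bar\varrho_t^\theta=(1+\theta\bar S_t)p_t$ is a probability density with $\bar\varrho^\theta\ge p/2$. By Lemma \ref{lem.density},
\[
\eps^{-1}\big|\sqrt{\varrho^\theta}-\sqrt{\bar\varrho^\theta}\big|\le\min\Big\{C\sqrt H,\ \frac{\Lambda^2\eps H+\Lambda|\tilde S-\bar S|\,p}{\sqrt{p/2}}\Big\}.
\]
For fixed $x$, the second expression tends to zero uniformly in $t\in J$, because $p>0$ and $\tilde S$ are continuous. By dominated convergence,
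\[
\sup_{t\in J}\ \sup_{|\theta|\le\Lambda\eps}\int\big(\sqrt{\varrho_t^\theta}-\sqrt{\bar\varrho_t^\theta}\big)^2dx=o(\eps^2).
\]
There are $N(L+1)\le2\eps^{-2}$ observations. So the laws of the whole data set under $\varrho^\theta$ and $\bar\varrho^\theta$ are at total variation distance $o(1)$, uniformly in $\theta$. As the normalized loss is bounded, the two normalized Bayes risks differ by $o(1)$, uniformly over estimators.

The function $t\mapsto\ip{\tilde S_t^2}{p_t}$ is continuous by \eqref{eq.density}, and $J$ has length $\lambda T$. Also $\ip{\bar S_t^2}{p_t}\le\ip{\tilde S_t^2}{p_t}$. By convergence of Riemann sums and Lemma \ref{lem.least}, the Fisher information of the linear family satisfies
\[
N\sum_{l=0}^L\Big\langle\frac{\bar S_{s_l}^2}{1+\theta\bar S_{s_l}},\,p_{s_l}\Big\rangle\le NL\Big(\lambda^{-1}\big(\sqrt{\cI(v)}+\eta\big)^2+o(1)\Big),
\]
uniformly in $|\theta|\le\Lambda\eps$. The slope of $\bc^\top\zeta_\theta$ is $\lambda\,\bc^\top v$. The van Trees inequality therefore gives
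\[
\liminf_{L\to\infty}\inf_{\hat\zeta}R_\delta(\hat\zeta)\ge\frac{\lambda^2(\bc^\top v)^2}{\lambda^{-1}(\sqrt{\cI(v)}+\eta)^2+\pi^2/\Lambda^2}.
\]
Let $\Lambda\to\infty$, then $\eta\to0$, and then $a\to0$ through the values allowed by Lemma \ref{lem.least}. The right side tends to $(\bc^\top v)^2/\cI(v)$, which is at least $2\bc^\top v-\cI(v)$. The vector $v=0$ and the vectors with $\cI(v)=\infty$ contribute at most zero to \eqref{eq.info}. Taking the supremum over $v$ proves (b).

(c) By completing the square,
\[
v^\top\cI_Mv=\max_{y\in\R^M}\Big\{2Q[\cL_v(y^\top\bu)]-Q[(\cG(y^\top\bu))^2]-\frac{|y|^2}M\Big\}.
\]
This is nondecreasing in $M$. Its limit is the supremum in \eqref{eq.info} restricted to the span of the $u_m$. The functional in \eqref{eq.info} is continuous on $\cS_T$, so Lemma \ref{lem.kernel} shows that almost surely the limit is $\cI(v)$ for every $v$. The same lemma gives $\cI_M\succeq\cI_n\succ0$ for $M\ge n$.

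Hence $\bc^\top\cI_M^{-1}\bc=\max_v(2\bc^\top v-v^\top\cI_Mv)$ decreases to a limit that is at least $\cV(\bc)$. The maximizers $\cI_M^{-1}\bc$ are bounded; let $\bar v$ be a limit point. For each fixed $M'$, the limit is at most $2\bc^\top\bar v-\bar v^\top\cI_{M'}\bar v$. Letting $M'\to\infty$ shows that it is at most $2\bc^\top\bar v-\cI(\bar v)\le\cV(\bc)$. Thus
\begin{equation}\label{eq.limit}
\lim_{M\to\infty}\bc^\top\cI_M^{-1}\bc=\cV(\bc).
\end{equation}

Fix $M\ge n$. By Lemma \ref{lem.semigroup}, the matrices $\bA$ and $\Omega$ depend continuously on the pair $(\zeta,\nu')$. For small $\delta$, the following are therefore uniform on $\cN_\delta$: a positive lower bound on the smallest singular value of $\bA$, a positive lower bound on the distance to $\partial\Theta$, and an upper bound on the moment of order $4\ell_0$. So Theorem \ref{thm.upper}(c) holds uniformly on $\cN_\delta$. Together with (b) it gives
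\[
\cV(\bc)\le\lim_{\delta\to0}\limsup_{L\to\infty}R_\delta(\tilde\zeta_M)\le\bc^\top\cI_M^{-1}\bc.
\]
Now \eqref{eq.limit} proves (c).
\end{proof}

\section{Computational complexity analysis}\label{app.cost}

One pass of Algorithm \ref{alg} runs $NL$ simulations, each of length at most $\Delta t$. It makes $O(NLMn)$ evaluations of the functions $\cL_ju_m$ and $\partial_tu_m$, and it solves one convex least-squares problem with $M$ rows and $n$ unknowns. There are $O(1+\log(NL))$ passes. The final weighting takes $O(NLM^2+M^3)$ further operations. No transition density and no derivative of a simulated path is computed.

The theorems are stated for exact simulation. Suppose that a numerical solver reproduces $\cK^\zeta F(t,x)$ with error at most $\eta V(x)$, uniformly in $\zeta\in\Theta$, for the finitely many functions $F$ in \eqref{eq.Ab}. This adds a term bounded by $\eta\,Q_0[V]$ to the decomposition \eqref{eq.three}, and hence adds $C\eta$ to the bound in Theorem \ref{thm.upper}(b). The tolerance $\eta$ is set by the user and requires no additional data. The choice $\eta\le\eps$ preserves the rate.

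\end{document}
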